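# Decision Maker based on a Self-Referencing Tug-of-War

Claude

*Autonomous unpublished manuscript*

## Abstract

The atomic switch-based decision maker of Kim, Tsuruoka, Hasegawa and Aono compares each reward with a reference $K$ that is set from the unknown mean rewards. We ask whether the voltage pulses that drive the switches can also produce this reference. We replace $K$ by a moving average of the received rewards, with memory $(\log t)^\beta$, $\beta>1$, and remove all external fluctuations. For $M$ machines with sub-Gaussian rewards of positive variance and a unique best machine, we prove that the regret is almost surely asymptotic to $(1-1/M)\,\sigma_1(\log T)^{(\beta+1)/2}$. Here $\sigma_1$ is the standard deviation of the best machine, and the gaps between the means do not appear. With two or three machines, the expected regret obeys the same law for every $\beta>1$. With four or more distinct means, and under an overlap condition satisfied by normal and Bernoulli rewards, there is a sharp threshold in $\beta$. The expected regret obeys the law above the threshold and is $T^{1-o(1)}$ below it. For four distinct means, the threshold is $2+\sqrt5$.

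## I. Introduction

A physical device makes decisions autonomously only if its settings do not depend on the answer it is meant to find. In this paper, we study whether a tug-of-war device can meet this requirement using nothing more than a linear average of its own input.

Consider $M\ge2$ slot machines with unknown mean rewards $\mu_k$, of which $\mu_1$ is the largest. In the multi-armed bandit problem (MAB), one machine is played at each time. If machine $k$ has been played $N_k(T)$ times by time $T$, the regret is

$$G_T=\sum_{k\ne1}\Delta_kN_k(T),\qquad \Delta_k=\mu_1-\mu_k. \tag{1}$$

Tug-of-war (TOW) dynamics [1,2] addresses this problem through a competition for a conserved volume. In the atomic switch-based decision maker (ASDM) [3], a reward $R$ adds a voltage $R-K$ to the switch of the machine just played. The analysis in [3] takes $K$ to be the midpoint of the two means. The finite-regret argument of Tamatsukuri and Takahashi for $M$ machines also needs a reference that lies, at least eventually, between the two largest means [4].

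Adaptive references have a long history. Gilboa and Schmeidler proved asymptotically optimal choice for a related cumulative rule, whose reference follows the best average performance and is deliberately raised infinitely often [5]. Subtracting a single moving average of all rewards is the idea of reinforcement comparison [6]. Kuleshov and Precup noted the absence of a regret analysis for that method [7].

Other algorithms indicate what can be hoped for. Logarithmic expected regret is optimal in standard parametric models [8]. For sub-Gaussian rewards of unknown scale, it is unattainable, but slightly larger rates are obtained with confidence bonuses [9]. Cowan and Katehakis obtained almost sure regret laws with gap-independent constants, again with an explicit bonus, and stressed that such laws need not hold in expectation [10].

We show that TOW dynamics can approach the logarithmic rate without play counts, bonuses, forced plays or random choices. We determine its almost sure regret exactly, and locate the threshold beyond which the expected regret follows the same law.

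## II. Model

### A. Rewards

Machine $k$ offers a reward $R_k(t)$ at time $t$. These variables are independent, and their distribution depends only on $k$. We assume the following conditions:

1. The rewards are sub-Gaussian: $E\,e^{z(R_k-\mu_k)}\le e^{vz^2/2}$ for all real $z$ and some unknown $v$.
2. Every variance $\sigma_k^2$ is positive.
3. The best machine is unique: $\mu_1>\mu_k$ for $k\neq1$.

We denote the distinct values of the means by $\nu_1>\dots>\nu_m$, so that $2\le m\le M$.

### B. Self-referencing ASDM

The scores start from $Q_k(0)=0$, and the reference starts from any fixed number $K_0$. At time $t$, the device plays a machine $a_t$ with the largest score $Q_k(t-1)$, breaking ties in a fixed order. It receives $R_t=R_{a_t}(t)$ and updates

$$Z_t=R_t-K_{t-1},\qquad Q_{a_t}(t)=Q_{a_t}(t-1)+Z_t,\qquad K_t=K_{t-1}+\frac{Z_t}{h_t}. \tag{2}$$

The other scores do not change. The memory $h_t$ is any deterministic sequence satisfying

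$$h_0=1,\qquad 0\le b_t:=h_t-h_{t-1}\le1,\qquad h_t=(\log t)^\beta\ \text{ for all large }t, \tag{3}$$

where $\beta>1$.

For two machines and a frozen reference, this is the ASDM of [3] with displacement $Q_A-Q_B$, threshold $Th=X_0$ and fluctuation $\delta=0$. Equation (2) can also be read as reinforcement comparison with a greedy choice and a decreasing step size for the reference.

## III. Results

All three theorems assume Conditions 1–3 and Eq. (3).

**Theorem 1.** *Almost surely, $K_T\to\mu_1$ and, for every $k\ne1$,*

$$\Delta_kN_k(T)\sim-Q_k(T)\sim\frac{\sigma_1}{M}(\log T)^{(\beta+1)/2}. \tag{4}$$

Thus every inferior machine costs the same amount, and this amount is set by the noise of the best machine.

The probability of a long failure is governed by the exponents

$$q=\frac{2\beta}{\beta+1},\qquad \kappa=\frac{\beta}{q^{\,m-1}}. \tag{5}$$

For lower bounds, we use the overlap condition

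$$P(R_k<\nu_m)>0\quad\text{for every }k. \tag{6}$$

It holds for normal rewards, and for Bernoulli rewards with means in $(0,1)$.

**Theorem 2.** *There is $c>0$ such that $P(N_1(T)\le T/2)\le e^{-c(\log T)^\kappa}$ for all large $T$. Under Eq. (6), there is also $C<\infty$ such that $P(N_1(T)\le T/2)\ge e^{-C(\log T)^\kappa}$ for all large $T$.*

**Theorem 3.** *If $\kappa>1$, then*

$$E\,G_T\sim\frac{M-1}{M}\,\sigma_1(\log T)^{(\beta+1)/2}.$$

*If $\kappa<1$ and Eq. (6) holds, then $E\,G_T=T^{1-o(1)}$.*

As a function of $\beta$, the exponent $\kappa$ equals $1$ at $\beta=1$ and tends to infinity. Its logarithmic derivative is $(\beta-m+2)/(\beta(\beta+1))$. Hence, for $\beta>1$, the sign of $\kappa-1$ is that of $\beta-\beta_m$ for a unique threshold $\beta_m\in[1,2^{m-1})$.

**Table I.** Threshold of the memory exponent.

| Distinct means $m$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\beta_m$ | $1$ | $1$ | $2+\sqrt5$ | $\approx11.44$ |

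The value for $m=4$ follows from $(\beta+1)^3-8\beta^2=(\beta-1)(\beta^2-4\beta-1)$.

## IV. Theoretical Analyses of the Self-Referencing ASDM

Positive constants $c,C$ may change from line to line. They depend only on the reward distributions, $K_0$ and the sequence $h$. For an integer $n\ge1$, we write

$$L_t=\log(t+2),\qquad u_t=\sqrt{h_tL_t},\qquad w_t=\sqrt{h_t(n+L_t)}.$$

Note that $L_t\asymp h_t^{1/\beta}$ and $u_t\asymp h_t^{1/q}$. We fix $\varepsilon=\frac1{10}\min_i(\nu_i-\nu_{i+1})$.

A time $t$ is called *late* if $h_t\ge A_0n$, where $A_0$ is a sufficiently large constant. By the choice of $A_0$, late times are as large, and the ratio $w_t/h_t$ at late times is as small, as we require, uniformly in $n$.

### A. Volume balance

Define the total score $Y_t=\sum_kQ_k(t)$, the corrected reference $J_t=K_t-Y_t/h_t$, and

$$D_t(\nu)=h_t(\nu-J_t)=Y_t-h_t(K_t-\nu). \tag{7}$$

Since $Y_t-Y_{t-1}=Z_t$, Eq. (2) gives

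$$J_t-J_{t-1}=Y_{t-1}\Big(\frac1{h_{t-1}}-\frac1{h_t}\Big),\qquad D_t(\nu)-D_{t-1}(\nu)=b_t(\nu-K_{t-1}). \tag{8}$$

For $r\le t$, it also gives

$$h_t(K_t-\nu)=\omega(r,t)\,h_r(K_r-\nu)+\sum_{s=r+1}^t\omega(s,t)(R_s-\nu), \tag{9}$$

where $\omega(s,t)=\prod_{j=s+1}^t(h_j-1)/h_{j-1}$. Each factor lies in $[0,1]$. Comparing the coefficients of $\nu$ shows that $\sum_{s=1}^t\omega(s,t)\le h_t$.

We call $\ell_t=-\min_{0\le s\le t}\max_kQ_k(s)$ the *depth*, and put $z_t=\max_{s\le t}|Z_s|$. A score changes only when it is the largest, so

$$Q_k(t)\ge-\ell_t-z_t,\qquad M\ell_t\le-\min_{s\le t}Y_s\le M(\ell_t+z_t). \tag{10}$$

By induction, at most one score is positive at any time, and $Q_k(t)>0$ implies $a_t=a_{t+1}=k$. In particular, the device does not switch while $Y_t>0$.

Next, we bound the noise. Write $R_t=\rho_t+\xi_t$, where $\rho_t$ is the conditional mean given the past. The rest of this subsection uses only that $\rho_t$ is bounded and that $\xi_t$ is conditionally sub-Gaussian with a fixed constant. This generality is needed in Sec. IV D.

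Let $U_t=\sum_{s\le t}\omega(s,t)\xi_s$. Let $\mathcal E_n$ be the event that, for all $k$ and $r<t$,

$$|\xi_t|\le C\sqrt{n+L_t},\qquad |U_t|\le Cw_t,\qquad \Big|\sum_{s\le t}b_s\xi_s\Big|\le C\sqrt n, \tag{11}$$

$$\Big|\sum_{r<s\le t,\ a_s=k}\xi_s\Big|\le C\sqrt{(N_k(t)-N_k(r))(n+L_t)}. \tag{12}$$

For suitable constants, $P(\mathcal E_n)\ge1-Ce^{-n}$. The first two bounds follow from the Chernoff bound and a union over $t$. The third follows from the exponential maximal inequality, since $\sum b_s^2<\infty$. For Eq. (12), apply the Chernoff bound to the first $N$ plays of $k$ after time $r$, at level $C\sqrt{N(n+L_{\max(r,N)})}$, and sum over $r$ and $N$.

On $\mathcal E_n$, Eq. (9) gives

$$|K_t|\le C(1+w_t/h_t)\le C\sqrt n,\qquad z_t\le C\sqrt{n+L_t}. \tag{13}$$

Equations (7) and (8) then give $|Y_t|\le C\sqrt n\,h_t$. Since $b_th_t$ is bounded and $\sum|b_s-b_{s+1}|h_s<\infty$, summation by parts shows that $\sum_{s\le t}b_s(Y_s-Y_{s-1})=O(\sqrt n)$. Substituting $K_{s-1}=\rho_s+\xi_s-(Y_s-Y_{s-1})$ into Eq. (8), we obtain, for bounded $\nu$,

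$$D_t(\nu)=\sum_{s\le t}b_s(\nu-\rho_s)+O(\sqrt n). \tag{14}$$

This is the conservation law of the device: $D_t(\mu)$ is nearly constant as long as a machine of mean $\mu$ is played. Together with Eqs. (7), (10) and (13), it gives

$$|Y_t|+\ell_t+\max_k|Q_k(t)|\le C(h_t+n). \tag{15}$$

Occasional plays have little effect on Eq. (14). Indeed, $b_s$ is eventually decreasing, so its sum over any $N$ times is at most $h_N+C$. Therefore, for a set $S$ of times,

$$|S|=O(h_t)\quad\Longrightarrow\quad\sum_{s\in S}b_s=O(L_t). \tag{16}$$

**Lemma 1 (a large lead persists).** *There is $c_0>0$ with the following property on $\mathcal E_n$. Let $s$ be late, let $Y_s\ge\varepsilon h_s$, and put $k=a_s$. Let $r<s$ be the last time before $s$ with $Y_r\le0$. Suppose that $t\ge s$, that $w_t\le c_0h_s$, and that machine $k$ offers the same mean $\mu$ throughout $(r,t]$. Then $k$ is played throughout $(r,t]$, and $K_t\le\mu+\varepsilon$.*

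The condition $w_t\le c_0h_s$ holds at $t=s$ because $s$ is late.

*Proof.* Machine $k$ is played throughout $(r,s]$, since $Y>0$ there. At any time $j\le t$ up to which this run continues, Eqs. (7), (9) and (14) give

$$Y_j=Y_r+(1-\omega(r,j))\,h_r(\mu-K_r)+O(w_j).$$

Taking $j=s$ shows that $\mu>K_r$. The middle term is therefore nondecreasing in $j$. Hence $Y_j\ge Y_s-Cw_j>0$ for $j\ge s$, provided $c_0$ is small. By induction, the run continues until $t$. Finally, Eq. (9) and $K_r<\mu$ give $h_t(K_t-\mu)\le Cw_t\le\varepsilon h_t$. ∎

### B. Solvability of the MAB

We return to the model of Sec. II, where $\rho_t=\mu_{a_t}$. Suppose that machine $k$ is played $N$ times in $(r,t]$, and that $\mu_k-K_{s-1}\ge x>0$ at each such time $s$. On $\mathcal E_n$, Eq. (12) implies

$$Q_k(t)-Q_k(r)\ge \frac{Nx}{2}-\frac{C(n+L_t)}{x}. \tag{17}$$

If instead $K_{s-1}-\mu_k\ge x$, the same bound holds for $Q_k(r)-Q_k(t)$. In either case, if $x=\varepsilon$ and $t$ is late, Eq. (15) gives $N\le Ch_t$.

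**Lemma 2 (the reference does not fall back).** *On $\mathcal E_n$, we have $\ell_t\le Cw_t$ for all $t$. Moreover, $K_t\ge J_s-\varepsilon$ whenever $s$ is late and $t\ge s$.*

*Proof.* Fix $t$. By Eq. (14), we can choose $x=C_1w_t$ so that $D_s(\mu_1)\ge-x$ for all $s$. Suppose that $Q_1(t)\le-x$, and let $[r,t]$ be the longest interval ending at $t$ on which $Q_1\le-x$. Then $Q_1(r)\ge-x-z_t$.

If $s\in[r,t)$ and $a_{s+1}=1$, all scores at time $s$ are at most $-x$. Thus $Y_s\le-2x$, and Eq. (7) gives $\mu_1-K_s\ge x/h_t$. By Eq. (17),

$$Q_1(t)\ge-x-z_t-Cw_t^2/x\ge-Cw_t.$$

This lower bound therefore holds for every $t$. It follows that $\ell_t\le Cw_t$ and $Y_t\ge-Cw_t$.

For $t\ge s$, Eq. (8) now gives

$$J_t-J_s\ge-C\int_{h_s}^\infty\frac{\sqrt{nx}+x^{1/q}}{x^2}\,dx\ge-C\frac{w_s}{h_s}.$$

Since $K_t\ge J_t-Cw_t/h_t$, the second assertion follows. ∎

The reward noise now takes the place of the external fluctuation. Divide $(t,2t]$ into consecutive *blocks* of length $\lceil h_t^2\rceil$, discarding the remainder. Uniformly on this interval, each factor of $\omega$ equals $1-(1+o(1))/h_t$. For a block $(r',r]$ and large $t$, it follows that

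$$\omega(r',r)\le e^{-h_t/2},\qquad \sum_{r'<s\le r}\omega(s,r)^2\sim h_t/2. \tag{18}$$

Also, $\omega(s,r)\ge1/3$ at the last $\lfloor h_t\rfloor$ times of the block.

**Lemma 3 (unlucky blocks are plentiful).** *With probability at least $1-Ce^{-n}$, for every late $t$, at least $\sqrt t$ blocks of $(t,2t]$ satisfy*

$$\sum_{r'<s\le r}\omega(s,r)\xi_s\le-cu_t. \tag{19}$$

*Proof.* Split a block into $j=\lfloor c_1L_t\rfloor$ consecutive pieces, each containing at least $h_t/(2j)$ of its last $\lfloor h_t\rfloor$ times. Let $X$ be the contribution of one piece, and let $V\ge ch_t/j$ be the sum of its squared weights.

Conditionally on the history before the piece, we have

$$EX=0,\qquad cV\le EX^2\le CV,\qquad EX^4\le CV^2.$$

The lower bound uses Condition 2. Hölder's inequality gives $EX^-=\frac12E|X|\ge c\sqrt V$. By the Paley–Zygmund inequality, $X\le-c\sqrt V$ with conditional probability at least a constant $p>0$.

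Choose $c_1$ so that $p^j\ge t^{-1/4}$. If every piece has such a value, Eq. (19) holds. The number of blocks satisfying Eq. (19) thus dominates a binomial variable of mean at least $t^{2/3}$. It is smaller than $\sqrt t$ with probability at most $e^{-\sqrt t}$. Late times satisfy $t\ge4n^2$, so summing over $t$ completes the proof. ∎

In the model of Sec. II, we henceforth include the event of Lemma 3 in $\mathcal E_n$. We say that *level $i$ is reached at time $s$* if $s$ is late and $J_s\ge\nu_i-4\varepsilon$.

**Lemma 4 (the reference climbs).** *On $\mathcal E_n$, if level $i\ge2$ is reached at time $s$, then level $i-1$ is reached at a time $s'$ with $h_{s'}\le Ch_s^{\,q}$.*

*Proof.* By Lemma 2, $K_r\ge\nu_i-5\varepsilon$ for all $r\ge s$. By Eq. (17), machines of mean below $\nu_i$ are played at most $Ch_r$ times in $(s,r]$. Equations (14) and (16) give

$$D_r(\nu_i)\le C(h_s+L_r)\qquad(r\ge s). \tag{20}$$

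Let $t$ be the first time with $u_t\ge Ah_s$, where $A$ is a large constant. Then $t>s$ and $Ah_s\le h_t\le C(Ah_s)^q$. Put $H=h_s+L_{2t}$. The ratio $H/u_t$ tends to zero as $A\to\infty$, uniformly in $s$ and $n$. We may assume that

$$J_r<\nu_{i-1}-4\varepsilon\qquad(s\le r\le2t), \tag{21}$$

since otherwise the lemma is proved.

We first bound the depth. Consider a maximal subinterval of $[s,2t]$ on which $Q_1\le0$. At its first time, $Q_1\ge-CH$ by Eqs. (13) and (15). Whenever machine 1 is selected from a state in this interval, all scores are nonpositive, so $K\le J\le\mu_1-4\varepsilon$. Equation (17) gives $Q_1\ge-CH$ throughout the interval. Since also $\ell_s\le Ch_s$, Eq. (10) gives

$$Y_r\ge-CH\qquad(r\le2t). \tag{22}$$

We claim that $Y_r\ge3\varepsilon h_r$ for some $r\in[t,2t]$. Otherwise, Eq. (21) gives $K_r<\nu_{i-1}-\varepsilon$ on this interval. Machines of mean above $\nu_i$ are then played at most $Ch_{2t}<\sqrt t$ times in $(t,2t]$. Hence some block $(r',r]$ satisfying Eq. (19) contains no such play. By Eqs. (9) and (18),

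$$h_r(K_r-\nu_i)\le1-cu_t.$$

Together with Eq. (20), this gives $Y_r\le CH-cu_t$. For large $A$, that contradicts Eq. (22), proving the claim.

At the time $r$ provided by the claim, Eq. (20) gives $J_r\ge\nu_i-\varepsilon$. Thus $K_r\ge\nu_i+2\varepsilon$. By Lemma 1, the machine $k=a_r$ has $\mu_k>\nu_i$, and hence $\mu_k\ge\nu_{i-1}$.

As long as $k$ continues to be played, Eq. (14) gives $D(\mu_k)\le C_2h_r$, with $C_2\ge\varepsilon$ independent of $A$. Let $s'\ge r$ be the first time with $h_{s'}\ge C_2h_r/\varepsilon$. Since $h_{s'}\ge An$, we have $w_{s'}\le c_0h_r$ when $A$ is large. By Lemma 1, the run lasts until $s'$. Therefore $J_{s'}\ge\mu_k-\varepsilon$, and level $i-1$ is reached. ∎

By Eq. (14), level $m$ is reached at the first late time. After $m-1$ applications of Lemma 4, level 1 is reached at a time $s_1$ with $h_{s_1}\le Cn^{q^{m-1}}$. Thus $L_{s_1}\le Cn^{1/\kappa}$.

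From then on, $K_t\ge\mu_1-5\varepsilon$. By Eqs. (10), (15), (17) and Lemma 2, each inferior machine is played at most $C(h_{s_1}+w_T)$ times in $(s_1,T]$. We conclude that, on $\mathcal E_n$,

$$G_T\le\exp(Cn^{1/\kappa})+C\sqrt n\,u_T\qquad\text{for all }T. \tag{23}$$

Let $n_*$ be the smallest $n$ for which $\mathcal E_n$ occurs. Then $P(n_*>n)\le Ce^{-n}$. In particular, $G_T=O(u_T)$ almost surely.

### C. Origin of the gap-independent regret

We now prove Theorem 1. All pathwise asymptotic statements in this subsection hold almost surely.

Since $G_t=O(u_t)=o(h_t)$, Eq. (9) gives $K_t\to\mu_1$. The strong law of large numbers then gives $Q_k(t)=-\Delta_kN_k(t)+o(u_t)$ for $k\ne1$. We also have

$$-Q_k(t)-z_t\le\ell_t\le-\min_{s\le t}Q_k(s).$$

Since $N_k$ is nondecreasing and $z_t=o(u_t)$, it follows that

$$\Delta_kN_k(t)=\ell_t+o(u_t),\qquad G_t=(M-1)\ell_t+o(u_t). \tag{24}$$

It remains to find the depth. Put

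$$W_t=\sum_{s\le t}\omega(s,t)(R_1(s)-\mu_1),\qquad F_t=\sum_{s\le t}\omega(s,t)\Delta_{a_s}\ge0.$$

The martingale $\sum_{s\le t}(\xi_s-R_1(s)+\mu_1)$ moves only when $a_s\ne1$. Its predictable quadratic variation is therefore $O(u_t)$, so it is $o(u_t)$ by the martingale strong law. The weights $\omega(s,t)\in[0,1]$ are monotone in $s$, and summation by parts gives $U_t-W_t=o(u_t)$. Moreover, $D_t(\mu_1)=O(L_t)$ by Eqs. (14) and (16). Equations (7) and (9) now yield

$$Y_t=W_t-F_t+o(u_t). \tag{25}$$

The extremes of $W$ follow the classical pattern for moving sums [11]. By Eq. (18) and the bound on the total weight, $\sum_s\omega(s,t)^2\sim h_t/2$. Since $L_t/u_t\to0$, expansion of the cumulant generating function gives, for every real $z$,

$$\frac1{L_t}\log E\exp\Big(zL_t\frac{W_t}{u_t}\Big)\longrightarrow\frac{\sigma_1^2z^2}{4}.$$

The Gärtner–Ellis theorem [12] states that a finite, differentiable limit of this form implies a large deviation principle with speed $L_t$, whose rate is the Legendre transform of the limit. Hence, for $x>0$,

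$$P(\pm W_t\ge xu_t)=t^{-x^2/\sigma_1^2+o(1)}.$$

For $x>\sigma_1$, these probabilities are summable. Thus $\limsup|W_t|/u_t\le\sigma_1$.

The same calculation applies uniformly to the sums $\sum_{r'<s\le r}\omega(s,r)(R_1(s)-\mu_1)$ over the $t^{1-o(1)}$ blocks of $(t,2t]$. These sums are independent, and each differs from $W_r$ by $\omega(r',r)W_{r'}=o(1)$. For $x<\sigma_1$, the probability that none is below $-xu_t$ is at most $\exp(-t^{\eta})$ for some $\eta>0$. Since $u_{2t}\sim u_t$, the Borel–Cantelli lemma gives

$$-\min_{s\le t}W_s\sim\sigma_1u_t.$$

Equations (10) and (25), with $F\ge0$, now imply

$$\liminf\ell_t/u_t\ge\sigma_1/M. \tag{26}$$

For the upper bound, let $s\le t$ be a time at which $\max_kQ_k(s)=-\ell_t$. Then $\ell_s=\ell_t$ and $s\to\infty$. With $r=\lfloor s/2\rfloor$, Eq. (24) gives

$$F_s\le G_s-G_r+\omega(r,s)G_r=(M-1)(\ell_s-\ell_r)+o(u_s).$$

Therefore

$$M\ell_s\le-Y_s\le\sigma_1u_s+(M-1)(\ell_s-\ell_r)+o(u_s).$$

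Using Eq. (26) at time $r$ and $u_r\sim u_s$, we obtain

$$\ell_s\le\sigma_1u_s-(M-1)\ell_r+o(u_s)\le\frac{\sigma_1}{M}u_s+o(u_s).$$

Thus $\ell_t\sim\sigma_1u_t/M$, and Eq. (24) proves Theorem 1. ∎

In other words, the depth is set by the worst run of luck of the best machine, divided among the $M$ scores. Each inferior machine is played just often enough to sink to this depth, so its gap cancels from the regret.

### D. Performance characteristics

**Upper bounds.** Take $n=\lfloor c(\log T)^\kappa\rfloor$ in Eq. (23), with $c$ small. On $\mathcal E_n$, we have $G_T=O(\sqrt T)$, and so $N_1(T)>T/2$ for large $T$. This proves the upper bound in Theorem 2.

If $\kappa>1$, Eq. (23) bounds $\sup_{T\ge1}G_T/u_T$ by $\exp(Cn_*^{1/\kappa})+C\sqrt{n_*}$. This variable is integrable, because $n_*$ has an exponential tail. Theorem 1 and dominated convergence prove the first part of Theorem 3.

**A process that climbs every level.** Now assume Eq. (6). We use a change of measure, as is customary for bandit lower bounds [8]. Relabel the machines so that $\mu_i=\nu_i$ for $1\le i\le m$.

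For each $k\ne m$, define a *disguised* reward distribution. Its density with respect to the true distribution is proportional to $\mathbf 1\{x<\nu_m\}+\eta$. For small $\eta>0$, all disguised means are at most $\nu_m-3\gamma$, for some $\gamma>0$. The densities are positive and bounded by a constant $B\ge1$, so Conditions 1 and 2 are preserved.

Let $y$ be large, and let $\tau_m$ be the first time with $u_t\ge y$. For $i=m-1,\dots,1$, define

$$\tau_i=\inf\{t\ge\tau_{i+1}:K_t>\nu_i-\varepsilon\},$$

with $\inf\emptyset=\infty$ and $h_\infty=\infty$. Under a new probability $P'$, the machines behave as follows:

- Machine $m$ always has its true distribution.
- Machine $i<m$ is disguised at times $t\le\tau_{i+1}$ and has its true distribution afterwards.
- Machines $k>m$ are always disguised.

We draw the successive true and disguised rewards of each machine from separate independent sequences. Let $\mathcal N(t)$ count the disguised plays up to time $t$.

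There are constants $n_0$ and $C$ such that, for all large $y$, the following hold together with $P'$-probability at least $1/2$:

- **(a)** Equations (11) and (12) hold with $n=n_0$.
- **(b)** In every reward sequence and for every $N$, the sum of the first $N$ centered rewards has absolute value at most $N\min(\gamma,\varepsilon/2)+C$.
- **(c)** $\mathcal N(\tau_m)\le Cy$, and $Q_k(\tau_m)<0$ for every $k\ne m$.

Indeed, each can be given probability at least $0.9$. For (a), this was shown in Sec. IV A. For (b), it follows from the strong law. For (c), apply Theorem 1 to the instance in which every machine except $m$ is disguised forever; it agrees with $P'$ up to time $\tau_m$.

We work on this event. The estimates of Sec. IV A apply and give $|K_t|\le C$, $|Q_k(t)|\le Ch_t$ and $w_t\le Ch_t^{1/q}$.

**The climb is slow.** Suppose that $\tau_{i+1}\le t\le\tau_i$ and that machine $i$ has had $N$ true plays by time $t$. At each of them, the reference was at most $\nu_i-\varepsilon$. By (b),

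$$Q_i(t)\ge Q_i(\tau_{i+1})+\varepsilon N/2-C,\qquad\text{and hence}\quad N\le Ch_t. \tag{27}$$

Let $s=\tau_i$ be finite. These are the only plays up to time $s$ with conditional mean above $\nu_{i+1}$. Equations (14) and (16) give

$$J_s\le\nu_{i+1}+CL_s/h_s\le\nu_{i+1}+\varepsilon.$$

Since $K_s>\nu_i-\varepsilon$, we have $Y_s\ge8\varepsilon h_s$.

We show by downward induction on $i$ that the positive score at time $\tau_i$ belongs to machine $i$. Let $k=a_s$, and let $r$ be as in Lemma 1. Then $Q_k>0$ on $(r,s]$.

The distribution of machine $k$ cannot change during this run. Such a change would require $i\le k<m$ and $\tau_{k+1}\in(r,s)$, and so $Q_k(\tau_{k+1})>0$. This is excluded by (c) if $k=m-1$, and by the induction hypothesis otherwise.

Lemma 1 at time $s$ therefore shows that machine $k$ offers a mean above $\nu_i-2\varepsilon$. At that time, this is possible only for machine $i$ with its true distribution. This completes the induction.

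Machine $i$ keeps that distribution. By Lemma 1 again, $K_t\le\nu_i+\varepsilon$ for $t\ge\tau_i$ as long as $w_t\le c_0h_{\tau_i}$. Consequently,

$$h_{\tau_{i-1}}\ge c\,h_{\tau_i}^{\,q}\qquad(2\le i\le m-1).$$

Since $h_{\tau_{m-1}}\ge h_{\tau_m}\ge cy^q$, we obtain

$$h_{\tau_1}\ge c\,y^{q^{m-1}}. \tag{28}$$

**The climb needs few disguised plays.** Let $\zeta$ be the first time with $\mathcal N(t)>y\log y$. By (c), $\zeta>\tau_m$. For $\tau_m\le t\le\zeta$, Eq. (9) and $h_t\ge cy^q$ give

$$K_t\ge\nu_m-C\,\frac{w_t+\mathcal N(t)}{h_t}\ge\nu_m-\gamma.$$

All disguised plays of a machine precede its true plays. By (b) and (c), its score after $j$ disguised plays, made by time $\zeta$, is at most $Cy-\gamma j$. To be played once more by time $t$, it must have a score of at least $-\ell_t$. Hence

$$\mathcal N(t)\le C(y+\ell_t)\qquad(t\le\zeta).$$

On the other hand, (b) and $|K|\le C$ give $Q_i\ge-C\mathcal N(\tau_{i+1})-C$ up to time $\tau_{i+1}$. By Eq. (27), a bound of the same form holds up to time $\tau_i$. Since $\ell_t\le-\min_{s\le t}Q_i(s)$, we obtain

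$$\mathcal N(t)\le C\big(y+\mathcal N(\tau_{i+1})\big)\qquad\big(\tau_{i+1}\le t\le\min(\tau_i,\zeta)\big).$$

Starting from (c) and applying this at most $m-1$ times gives $\mathcal N(t)\le Cy$ for $t\le\min(\tau_1,\zeta)$. For large $y$, this is below $y\log y$. Therefore

$$\mathcal N(t)\le Cy\qquad(t\le\tau_1). \tag{29}$$

**Return to the true rewards.** Choose $y=C_3(\log T)^\kappa$, with $C_3$ large. Equations (5) and (28) give $T<\tau_1$. By Eqs. (27) and (29), $N_1(T)\le C(y+h_T)\le T/2$ for large $T$.

The likelihood ratio $dP'/dP$ of the observed history up to time $T$ is at most $B^{\mathcal N(T)}$. Hence

$$P\big(N_1(T)\le T/2\big)\ge B^{-Cy}\,P'\big(N_1(T)\le T/2,\ \mathcal N(T)\le Cy\big)\ge\tfrac12B^{-Cy}.$$

This completes the proof of Theorem 2. It also gives

$$cT\,e^{-C(\log T)^\kappa}\le E\,G_T\le CT,$$

which proves the second part of Theorem 3. ∎

## V. Conclusion and Discussion

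Under Conditions 1–3, the reference of the idealized ASDM need not be supplied from outside. One additional linear register, driven by the same pulses as the switches, suffices to find the best machine. For the two-switch device of [3], every $\beta>1$ gives an expected regret asymptotic to $\frac12\sigma_1(\log T)^{(\beta+1)/2}$. Any exponent above one is thus attainable without knowledge of the means, the gaps or the noise level.

The threshold comes from the same mechanism that keeps the device on the best machine. A machine that takes over from a worse one at memory $h$ gains a lead of order $h$. The noise erases this lead only when the memory has grown to order $h^q$. In a rare run, the device finds the inferior machines one by one in increasing order, and these delays compound. With four or more distinct means, such runs can dominate the expectation while leaving the almost sure law unchanged.

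The results are asymptotic for fixed reward distributions, and the transients may be long. We have not determined the expected regret at the threshold $\kappa=1$. Condition 2 cannot simply be dropped: if the first machine played is inferior and pays a constant reward above $K_0$, it is played forever. It would be interesting to learn whether the natural decay of the precipitated atoms, which limits the size of a lead, removes the threshold.

## References

[1] S.-J. Kim, M. Aono, and M. Hara, BioSystems **101**, 29 (2010).

[2] S.-J. Kim, M. Aono, and E. Nameda, "Efficient decision-making by volume-conserving physical object," arXiv:1412.6141.

[3] S.-J. Kim, T. Tsuruoka, T. Hasegawa, and M. Aono, "Decision maker based on atomic switches," arXiv:1507.05895.

[4] A. Tamatsukuri and T. Takahashi, "Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function," arXiv:1812.05795.

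[5] I. Gilboa and D. Schmeidler, "Case-based optimization," Games Econ. Behav. **15**, 1 (1996).

[6] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction* (MIT Press, 1998), Sec. 2.8.

[7] V. Kuleshov and D. Precup, "Algorithms for multi-armed bandit problems," arXiv:1402.6028.

[8] T. L. Lai and H. Robbins, Adv. Appl. Math. **6**, 4 (1985).

[9] K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan, "Bandit algorithms: Letting go of logarithmic regret for statistical robustness," arXiv:2006.12038.

[10] W. Cowan and M. N. Katehakis, "Minimal-exploration allocation policies: Asymptotic, almost sure, arbitrarily slow growing regret," arXiv:1505.02865.

[11] M. Csörgő and P. Révész, *Strong Approximations in Probability and Statistics* (Academic Press, 1981).

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Theorem 2.3.6.
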